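\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amssymb,amsfonts,bm}
\usepackage[cmex10]{amsmath}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\begin{document}
\title{Secure Key-Cast Against Coalitions\\ Larger than the Network Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
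\maketitle

\begin{abstract}
In an acyclic network in which every node is $d$-vertex connected from the source, secure multiple key-cast is known to be possible at rate $d-\ell$ against $\ell<d$ eavesdropping nodes. We consider much larger coalitions: the eavesdropper observes up to $L\ge d$ non-source nodes, of which at most $\ell<d$ are parents of any one node. For every such network and any number of keys, we construct a perfectly secure linear key-code of rate at least $(d-\ell)(6\Lambda)^{-6\ell\Lambda}$, where $\Lambda=L/(d-\ell)$. The rate does not depend on the size of the network, although the blocklength does. In the standard model, where only the source generates randomness, we show that no code can guarantee a rate above $e(d+1)e^{-2L/d}$. Hence, for fixed $\ell$, the worst-case capacity has order $d$ exactly when $L=O(d)$. For $\ell=1$ and $d\le L\le d^2$, a second construction shows that it is $\Theta(de^{-2L/d})$.

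We then treat arbitrary single-source acyclic networks and arbitrary families of eavesdropping sets of at most $L$ non-source nodes. If, for each such set, every non-source node keeps $\eta$ edge-disjoint paths from the source after the other nodes of the set are deleted, then rate $2^{-2(L+2)^2}\eta$ is achievable. An exponential loss in $L$ is unavoidable. No size-independent guarantee exists if only the terminals are required to stay connected.
\end{abstract}

\section{Introduction}
A secret key held by a group of users is the starting point for information-theoretic encryption and authentication. The \emph{key-cast} problem \cite{LE22} asks how fast such a key can be supplied through a noiseless network that is partly visible to an eavesdropper. In \emph{multiple key-cast} \cite{LE23}, the terminals are divided into disjoint sets and each set needs a key of its own.

Sayyari and Langberg \cite{SL26} considered acyclic networks in which every node is $d$-vertex connected from the source. They proved that rate $d-\ell$ is achievable against any $\ell<d$ observed nodes, and that no larger rate holds throughout this class. Their rate does not deteriorate as the network grows. However, the total number of observed nodes must stay below $d$ no matter how large the network is. In their code, any $d$ relays determine all of the source randomness, and hence every key, even if these relays lie far apart.

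The topology does not call for this collapse. The example behind the requirement $\ell<d$ is an eavesdropper that observes all the parents of one terminal. A large coalition that is spread over the network leaves every node well connected to the source. This paper asks whether keys can be protected from such coalitions at a rate that is independent of the network size, and how that rate must depend on the size of the coalition.

We allow the eavesdropper to observe $L$ nodes in total, with at most $\ell$ among the parents of any one node. The setting of \cite{SL26} is $L=\ell$. Let $C(d,\ell,L)$ be the worst-case capacity over single-source $d$-vertex connected acyclic networks of all sizes, with any number of terminal sets. As in \cite{SL26}, relays generate no randomness. In Section~\ref{sec:conn} we prove that, for $1\le\ell<d\le L$ and $\Lambda=L/(d-\ell)$,
\begin{equation}\label{eq:main}
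(d-\ell)(6\Lambda)^{-6\ell\Lambda}\le C(d,\ell,L)\le e(d+1)e^{-2L/d}.
\end{equation}
The worst-case capacity is therefore positive for every $L$. For fixed $\ell$, a coalition whose size is any constant multiple of the connectivity costs only a constant factor in rate, and larger coalitions cost more. For $\ell=1$ and $d\le L\le d^2$ we determine the capacity up to an absolute constant:
\begin{equation}\label{eq:sharp}
\tfrac1{10}\,d\,e^{-2L/d}\le C(d,1,L)\le 5\,d\,e^{-2L/d}.
\end{equation}
The same rates are achievable with several sources, all but one of which may be observed, if every non-source node is $d$-vertex connected from each source.

Section~\ref{sec:general} removes the threshold structure. There, the single-source acyclic network, its integer edge capacities and the family of eavesdropping sets are arbitrary, except that each set consists of at most $L$ non-source nodes. We achieve a $2^{-2(L+2)^2}$ fraction of the cut-set bound, where that bound is minimized over \emph{all} non-source nodes. The fraction cannot be raised above $3^{1-L}$. If the bound is minimized over terminals only, no positive fraction can be guaranteed, even for $L=2$.

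The model is given in Section~\ref{sec:model} and the constructions in Section~\ref{sec:lemmas}. To pass shares through a network of unbounded depth, we use a code in which the parents of each node determine the \emph{entire} codeword, while every permitted coalition misses a fixed fraction of it. A coalition may be far larger than a parent set, so an MDS code cannot have this property. We replicate symbols among subsets of the nodes and impose generic parity checks with a prescribed zero pattern. The symbols hidden from a parent set meet enough checks to be recovered. The symbols hidden from a coalition may be much fewer, but they meet fewer checks still.

Our codes depend on the topology, and their blocklength is exponential in the size of the network. Two quantitative gaps remain. For fixed $\ell\ge2$, the exponents in \eqref{eq:main} differ by a factor of order $\log(2L/d)$. For arbitrary families, the best fraction lies between $2^{-O(L^2)}$ and $2^{-\Omega(L)}$.

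\subsection{Relation to prior works}

\paragraph{Secure network coding}
Cai and Yeung \cite{CY02} determined the secure multicast rate against a bounded number of unit-capacity edges. Cui, Ho and Kliewer \cite{CHK13} studied restricted families of wiretap sets and unequal capacities, and showed that the cut-set bound is then not achievable in general. For one key and a family $\cB$ of sets that disconnect no terminal, one can always write the key as a sum of independent terms and send each term around one member of $\cB$. This gives rate $1/|\cB|$, which tends to zero as the network grows. We are not aware of an earlier size-independent rate for coalitions that exceed the connectivity. Bounding the number of faulty nodes in each neighborhood is a standard assumption in Byzantine broadcast \cite{Koo04,PP05}, from which we borrow it.

\paragraph{Key-cast and regenerating codes}
Shah, Rashmi and Ramchandran \cite{SRR15} showed how to propagate threshold shares through a network by means of a symmetric matrix. The same algebra underlies Blom's key predistribution \cite{Blom84} and the secure regenerating codes of \cite{SRK11}. It was applied to key-cast against one node in \cite{LE23}, against $\ell<d$ nodes in \cite{SL26}, and against active adversaries in \cite{SL26b}. In all of these network schemes the coalition is smaller than the connectivity. Symmetric matrices were combined with general linear secret sharing by Cramer, Damg{\aa}rd and Maurer \cite{CDM00}. Lemma~\ref{lem:lift} is a subspace version of this known mechanism; the new ingredients are the subspaces to which we apply it. The factor $(d+1)/2$ in our converse is the ratio of file size to node storage at the minimum-bandwidth point of \cite{DGWWR10}, when $d$ nodes are used both for repair and for reconstruction.

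\paragraph{Secret sharing with long secrets}
Applebaum and Arkis \cite{AA18} showed that $d$-uniform access structures have information ratio independent of the number of parties when the secret is exponentially long. In these structures every set of $d+1$ parties is authorized. Robust conditional disclosure of secrets \cite{ABNP20} provides privacy against larger sets. These works are the closest precedent for our use of long blocks. They ask an authorized set to recover the secret, whereas propagation through a network leads us to ask that it recover all of the dealer's randomness. Lemma~\ref{lem:checks} draws on replicated secret sharing \cite{ISN87} and on the relation between matchings and generic rank \cite{Edm67}. The device in Lemma~\ref{lem:tensor}, generic subspaces placed on overlapping tensor factors, appears in quantum satisfiability \cite{LMSS10} and in matrix models for mixtures of classical and free independence \cite{CC21}.

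\section{System Model}\label{sec:model}
\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ and measure entropy in base $q$. For an indexed family of subspaces, $W_S=\sum_{u\in S}W_u$. For an indexed family of random variables, $X_S=(X_u:u\in S)$. We use two standard algebraic facts. First, finitely many nonzero polynomials over a finite field are simultaneously nonzero at some point of a finite extension. We call such a point \emph{generic}. Second, for subspaces $Y_j\subseteq Z_j$,
\begin{equation}\label{eq:quot}
\frac{Z_1\otimes\cdots\otimes Z_k}{\sum_j Z_1\otimes\cdots\otimes Y_j\otimes\cdots\otimes Z_k}\cong\bigotimes_{j=1}^k (Z_j/Y_j).
\end{equation}

We use the model of \cite{SL26}. An instance $(\cV,\mathcal{E},\cB,\cS,\cT)$ consists of a finite directed acyclic graph with unit-capacity edges, a set $\cS$ of sources, disjoint nonempty terminal sets $\cT_1,\dots,\cT_m$, and a family $\cB$ of node sets that the eavesdropper may observe. Parallel edges are allowed. No edge enters a source or leaves a terminal. The remaining nodes are \emph{relays}, and $\cP(v)$ denotes the set of relays that have an edge into $v$. We assume without loss of generality that $\varnothing\in\cB$. Except in Corollary~\ref{cor:multi}, there is one source $s$, and it belongs to no member of $\cB$.

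\paragraph{Key-Codes}
Each source $s$ has unlimited private randomness $X_s$. For any other node $v$, $X_v$ is the collection of messages on the edges entering $v$. In a code of blocklength $n$, an edge leaving $u$ carries an element of $\F_q^n$ that is a function of $X_u$. In particular, relays are deterministic.

\paragraph{Secure (Multiple) Key-Cast Instance}
A code delivers keys $K_1,\dots,K_m$ securely if, for every $i\in[m]$,
\begin{itemize}
\item $H(K_i\mid X_t)=0$ for all $t\in\cT_i$, and
\item $I(K_i;X_\beta)=0$ for all $\beta\in\cB$ with $\beta\cap\cT_i=\varnothing$.
\end{itemize}
Its rate is $\min_iH(K_i)/n$. The \emph{capacity} of the instance is the supremum of the rates of such codes.

\begin{definition}[$d$-Vertex Connected]
A node $v$ is $d$-vertex connected from $s$ if there are $d$ paths from $s$ to $v$, no two of which share an edge or an internal node. A single-source network is $d$-vertex connected if this holds for every $v\ne s$.
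\end{definition}

\begin{definition}[Locally Bounded Eavesdropper]
The family $\cB(\ell,L)$ consists of all $\beta\subseteq\cV\setminus\cS$ such that
\[
|\beta|\le L\quad\text{and}\quad|\beta\cap\cP(v)|\le\ell\ \text{ for all }v\in\cV.
\]
The worst-case capacity $C(d,\ell,L)$ is the infimum of the capacity against $\cB(\ell,L)$ over all single-source $d$-vertex connected networks, with any number of terminal sets.
\end{definition}

Let $\cU$ consist of the relays together with the edges leaving $s$. The \emph{origin} of an edge is its tail if the tail is a relay, and is the edge itself if the tail is $s$. An \emph{input set} of a node $v\neq s$ is a nonempty set $Q_v\subseteq\cU$ of origins of edges entering $v$.

\section{Preliminary Lemmas}\label{sec:lemmas}
We first recall that connectivity is a local property in an acyclic network (cf.\ \cite{SRR15}). We then give two constructions of subspace systems and show how such a system yields a key-code.

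\begin{lemma}\label{lem:local}
A single-source network is $d$-vertex connected if and only if every $v\ne s$ has an input set of size $d$.
\end{lemma}

\begin{proof}
The last edges of $d$ disjoint paths to $v$ have distinct origins. For the other direction, subdivide each edge leaving $s$, and delete fewer than $d$ vertices other than $s$ and $v$. Every remaining vertex other than $s$ still has a parent. Walking backwards from $v$ therefore reaches $s$, and Menger's theorem gives the $d$ paths.
\end{proof}

\begin{definition}[$(p,\gamma)$-System]
Let $\cQ$ and $\cB'$ be families of subsets of a finite set $\cU$, let $p\in(0,1)$ be rational, and let $\gamma>0$. A $(p,\gamma)$-system for $(\cQ,\cB')$ consists of a vector space $W$ over a finite extension $\F$ of $\F_q$, subspaces $W_u\subseteq W$ for $u\in\cU$, and a positive integer $D$ with $pD$ an integer, such that
\begin{itemize}
\item[(S1)] $\dim W\le D$, and $\dim W_u\le pD$ for all $u\in\cU$;
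\item[(S2)] $W_Q=W$ for all $Q\in\cQ$;
\item[(S3)] $\dim(W/W_\beta)\ge\gamma(1-p)^{|\beta|}D$ for all $\beta\in\cB'$.
\end{itemize}
\end{definition}

These properties are preserved when $\F$ is extended. The point of the next two lemmas is that $p$ and $\gamma$ do not depend on $|\cU|$ or $|\cQ|$.

\begin{lemma}\label{lem:checks}
Let $\Delta$ be a finite set of positive integers that contains $|Q|$ for every $Q\in\cQ$. Suppose that there are integers $\ell_d\ge0$, $d\in\Delta$, such that
\[
|\beta|\le L\quad\text{and}\quad|\beta\cap Q|\le\ell_{|Q|}
\]
for all $\beta\in\cB'$ and $Q\in\cQ$. For rational $p\in(0,1)$, put $\rho=p/(1-p)$ and
\begin{equation}\label{eq:gamma}
\gamma=1-\sum_{d\in\Delta}(1+\rho)^{-d}\sum_{j=0}^{\ell_d}\binom Lj\rho^j .
\end{equation}
If $\gamma>0$, then $(\cQ,\cB')$ has a $(p,\gamma)$-system.
\end{lemma}

\begin{proof}
For $A\subseteq\cU$, let $\mu(A)=p^{|A|}(1-p)^{|\cU|-|A|}$. This is the law of a random set that contains each element independently with probability $p$. Note that $1-p=(1+\rho)^{-1}$. Choose $D$ so that all the numbers $D\mu(A)$ and $D(1-p)^d\mu(A)$, $d\in\Delta$, are integers.

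We define a parity-check matrix $\bPhi$ with $D$ columns.
\begin{itemize}
\item For each $A\subseteq\cU$, there are $D\mu(A)$ columns of \emph{type} $A$.
\item For each $d\in\Delta$ and $A'\subseteq\cU$, there are $D(1-p)^d\mu(A')$ rows of \emph{type} $(d,A')$.
\item The entry in a row of type $(d,A')$ and a column of type $A$ is its own indeterminate if $A'\subseteq A\cup Q$ for some $Q\in\cQ$ with $|Q|=d$. Otherwise the entry is zero.
\end{itemize}
A column of type $A$ stands for a symbol given to all members of $A$. For $S\subseteq\cU$, let $\bPhi[S]$ be the submatrix formed by the columns whose type is disjoint from $S$. It has $D(1-p)^{|S|}$ columns.

Fix $Q\in\cQ$ and let $d=|Q|$. To each $A$ disjoint from $Q$, assign all rows of the types $(d,A\cup J)$ with $J\subseteq Q$. The number of these rows is
\[
D(1-p)^d\mu(A)\sum_{J\subseteq Q}\rho^{|J|}=D\mu(A),
\]
which equals the number of columns of type $A$. Every entry in these rows and columns is an indeterminate. No row is assigned twice, because $A=(A\cup J)\setminus Q$. The assigned rows thus form a square submatrix of $\bPhi[Q]$ that becomes a permutation matrix under a suitable $0/1$ substitution. Its determinant is a nonzero polynomial. We fix generic values of the indeterminates in a field $\F$, so that
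\begin{equation}\label{eq:full}
\bPhi[Q]\text{ has full column rank for every }Q\in\cQ .
\end{equation}

Next, fix $\beta\in\cB'$. If a row of type $(d,A')$ is nonzero in $\bPhi[\beta]$, then $A'\subseteq A\cup Q$ for some $A$ disjoint from $\beta$ and some $Q\in\cQ$ of size $d$. Hence $A'\cap\beta\subseteq Q\cap\beta$, and $|A'\cap\beta|\le\ell_d$. The sets $A'$ with this last property have total $\mu$-measure
\[
(1-p)^{|\beta|}\sum_{j=0}^{\ell_d}\binom{|\beta|}{j}\rho^j .
\]
Counting nonzero rows and using $|\beta|\le L$, we obtain
\begin{equation}\label{eq:low}
\operatorname{rank}\bPhi[\beta]\le(1-\gamma)D(1-p)^{|\beta|}.
\end{equation}

Let $W$ be the quotient of $\F^D$ by the row space of $\bPhi$. Let $W_u$ be spanned by the images of the $pD$ unit vectors whose type contains $u$. Then (S1) holds. Taking the quotient by $W_S$ deletes the coordinates whose type meets $S$, so
\[
\dim(W/W_S)=D(1-p)^{|S|}-\operatorname{rank}\bPhi[S].
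\]
Now (S2) follows from \eqref{eq:full}, and (S3) from \eqref{eq:low}.
\end{proof}

When a coalition meets each input set at most once, the subspaces can have the smallest relative dimension that (S2) permits.

\begin{lemma}\label{lem:tensor}
Let $d\ge2$, and let $\cQ$ be a nonempty family of $d$-element sets. If $|\beta\cap Q|\le1$ for all $\beta\in\cB'$ and $Q\in\cQ$, then $(\cQ,\cB')$ has a $(1/d,1)$-system.
\end{lemma}

\begin{proof}
For $Q\in\cQ$, let $Z_Q$ be a $d$-dimensional space with basis $\{\boldsymbol e_{Q,u}:u\in Q\}$. Put
\[
W=\bigotimes_{Q\in\cQ}Z_Q,\qquad D=\dim W .
\]
If $u$ lies in no member of $\cQ$, let $W_u=0$. Otherwise, let $Z(u)=\bigotimes_{Q\ni u}Z_Q$. Let $Y_u\subseteq Z(u)$ be spanned by $\dim Z(u)/d$ vectors whose coordinates are indeterminates, and set
\[
W_u=Y_u\otimes\bigotimes_{Q\not\ni u}Z_Q .
\]
Tensoring the spanning vectors of $Y_u$ with the standard basis of the remaining factors gives $D/d$ vectors that span $W_u$. This proves (S1).

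For $Q\in\cQ$, the $d$ members of $Q$ together supply $D$ vectors in $W$. Their determinant is a nonzero polynomial. Indeed, it does not vanish under a substitution that makes
\[
Y_u=\boldsymbol e_{Q,u}\otimes\bigotimes_{Q'\ni u,\ Q'\ne Q}Z_{Q'}\qquad\text{for all }u\in Q .
\]
A generic substitution therefore gives (S2) for all $Q$ at once.

Finally, let $\beta\in\cB'$. No $Q$ contains two members of $\beta$, so the spaces $Z(u)$, $u\in\beta$, involve disjoint sets of tensor factors. Each $Z(u)/Y_u$ has dimension at least $(1-1/d)\dim Z(u)$. By \eqref{eq:quot}, $\dim(W/W_\beta)\ge(1-1/d)^{|\beta|}D$.
\end{proof}

\begin{lemma}\label{lem:lift}
Consider a single-source instance with $|\beta|\le L$ for all $\beta\in\cB$, and fix an input set $Q_v$ for each $v\ne s$. Suppose that there is a $(p,\gamma)$-system for
\[
\cQ=\{Q_v:v\ne s\},\qquad\cB'=\{\beta\cap\cU:\beta\in\cB\}.
\]
Then there is a secure linear key-code of rate at least
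\begin{equation}\label{eq:rate}
\Big(\frac1p-\frac12\Big)\gamma^2(1-p)^{2L}.
\end{equation}
For each $v$ and each $u\in Q_v$, the code uses one edge into $v$ with origin $u$. It uses no other edges.
\end{lemma}

\begin{proof}
We first give subspaces to the terminals. Choose spaces $Y\subseteq Z\neq0$ with $\dim Y=p\dim Z$, and put
\[
\hW=W\otimes Z^{\otimes m},\qquad\widehat D=D(\dim Z)^m .
\]
For $u\in\cU$, let $\hW_u=W_u\otimes Z^{\otimes m}$. For every $t\in\cT_i$, let
\[
\hW_t=W\otimes Z^{\otimes(i-1)}\otimes Y\otimes Z^{\otimes(m-i)}.
\]
All these subspaces have dimension at most $p\widehat D$, and $\hW_{Q_v}=\hW$ for every $v\ne s$.

For $\beta\in\cB$, write $\delta_\beta=\dim(\hW/\hW_\beta)$. By \eqref{eq:quot}, this quotient is the tensor product of $W/W_{\beta\cap\cU}$, one factor $Z/Y$ for each terminal set that meets $\beta$, and one factor $Z$ for each other terminal set. Thus (S3) gives
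\begin{equation}\label{eq:delta}
\delta_\beta\ge\gamma(1-p)^L\widehat D .
\end{equation}
Moreover, if $\beta\cap\cT_i=\varnothing$ and $t\in\cT_i$, then the image of $\hW_t$ in $\hW/\hW_\beta$ has dimension exactly $p\delta_\beta$.

\subsection*{Encoding:}
The source draws a uniformly random symmetric bilinear form $M$ on $\hW$. The \emph{share} $S_v$ of a node $v\ne s$ is the restriction of $M$ to $\hW_v\times\hW$. For each $u\in Q_v$, one edge into $v$ with origin $u$ carries the restriction of $M$ to $\hW_u\times\hW_v$.

We check in topological order that every node learns its share. The message above can be computed by its sender, which is either the source or a relay $u$ that already knows $S_u$. Since the spaces $\hW_u$, $u\in Q_v$, span $\hW$, the messages into $v$ determine $M$ on $\hW\times\hW_v$. By symmetry, they determine $S_v$. Each of these messages is in turn a function of $S_v$. Hence $X_\beta$ is a function of the restriction of $M$ to $\hW_\beta\times\hW$.

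\subsection*{Decoding:}
All terminals in $\cT_i$ have the same share. Write it as a vector $\boldsymbol s_i(M)$ that depends linearly on $M$. Let $\mathcal M_\beta$ be the space of symmetric forms that vanish on $\hW_\beta\times\hW$. These are exactly the symmetric forms on $\hW/\hW_\beta$.

Suppose that $\beta\cap\cT_i=\varnothing$, and let $b=p\delta_\beta$. Take a basis of $\hW/\hW_\beta$ whose first $b$ vectors span the image of $\hW_t$, $t\in\cT_i$. On $\mathcal M_\beta$, the map $\boldsymbol s_i$ amounts to reading the first $b$ rows of a symmetric $\delta_\beta\times\delta_\beta$ matrix. Therefore
\begin{equation}\label{eq:hidden}
\dim\boldsymbol s_i(\mathcal M_\beta)=b\delta_\beta-\binom b2\ge\Big(p-\frac{p^2}2\Big)\delta_\beta^2 .
\end{equation}
Let $r$ be the minimum of these dimensions over all such pairs $(i,\beta)$. For a matrix $\boldsymbol G_i$ with $r$ rows, the nonvanishing of one nonzero polynomial in its entries ensures that $\boldsymbol G_i$ maps $\boldsymbol s_i(\mathcal M_\beta)$ onto $\F^r$. We take $\F$ large enough and choose $\boldsymbol G_i$ generically, so that this holds for every $\beta\in\cB$ disjoint from $\cT_i$. Each terminal in $\cT_i$ outputs
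\[
K_i=\boldsymbol G_i\,\boldsymbol s_i(M).
\]

\subsection*{Key-Rate:}
The case $\beta=\varnothing$ shows that $K_i$ is uniform on $\F^r$. Each edge carries at most $(p\widehat D)^2$ elements of $\F$. With blocklength $n=(p\widehat D)^2[\F:\F_q]$, the rate is $r/(p\widehat D)^2$. By \eqref{eq:delta} and \eqref{eq:hidden}, this is at least \eqref{eq:rate}.

\subsection*{Security Proof:}
Let $\beta\in\cB$ be disjoint from $\cT_i$. Given any value of the restriction of $M$ to $\hW_\beta\times\hW$, the form $M$ is uniform on a coset of $\mathcal M_\beta$. By the choice of $\boldsymbol G_i$, the key $K_i$ is then uniform on $\F^r$. Thus $K_i$ is independent of that restriction, and hence of $X_\beta$.
\end{proof}

\section{$d$-Vertex Connected Networks}\label{sec:conn}
This section proves \eqref{eq:main} and \eqref{eq:sharp}. We begin with the converse, which applies to all codes, linear or not. We then establish achievability and extend it to several sources.

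\begin{theorem}[Converse on secure key-cast rate]\label{thm:converse}
Let $d\ge2$, $L\ge1$, $1\le m\le L+1$, and $\frac{d-1}{d+1}<\theta<1$. There is a single-source $d$-vertex connected network with $m$ terminal sets whose capacity against $\cB(1,L)$ is at most
\begin{equation}\label{eq:conv}
\frac1m\binom{d+1}2\theta^{\,L-m+1}.
\end{equation}
Consequently, $C(d,\ell,L)\le e(d+1)e^{-2L/d}$ whenever $1\le\ell<d\le L$.
\end{theorem}

\begin{proof}
The network starts with relays $u_1,\dots,u_d$. Relay $u_i$ has $d-i+1$ edges from $s$ and one edge from each of $u_1,\dots,u_{i-1}$. The rest of the network is indexed by the words $\sigma$ over $[d]$ of length at most $h$, where $h$ is fixed below. Each word has a \emph{window} $P_\sigma$, which is a list of $d$ distinct relays.
\begin{itemize}
\item The empty word has window $P_\varnothing=(u_1,\dots,u_d)$.
\item If $|\sigma|<h$, there is a relay $v_\sigma$ with one edge from each entry of $P_\sigma$. For $i\in[d]$, the window $P_{\sigma i}$ is $P_\sigma$ with its $i$th entry replaced by $v_\sigma$.
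\item For every $\sigma$ and every $i\in[m]$, there is a terminal $t_{\sigma,i}\in\cT_i$ with one edge from each entry of $P_\sigma$.
\end{itemize}
By Lemma~\ref{lem:local}, the network is $d$-vertex connected.

Fix a secure code of blocklength $n$. The source has $\binom{d+1}2$ outgoing edges, so
\begin{equation}\label{eq:start}
H(X_{P_\varnothing})\le\binom{d+1}2n .
\end{equation}
If $\sigma'$ has $\sigma$ as a prefix, then $X_{P_{\sigma'}}$, $X_{v_{\sigma'}}$ and $X_{t_{\sigma',i}}$ are functions of $X_{P_\sigma}$. The following claim says that if no relay below a window holds much information, then some later window holds little.

\begin{claim}\label{cl:window}
Let $Z$ be any random variable, let $N\ge1$, and suppose that $|\sigma|+N\le h$. If $H(X_{v_{\sigma\tau}}\mid Z)\le\alpha$ for all words $\tau$ with $|\tau|<N$, then some word $\tau$ of length $N$ satisfies
\[
H(X_{P_{\sigma\tau}}\mid Z)\le\frac{d+1}2\alpha+d\Big(1-\frac1d\Big)^{\!N}H(X_{P_\sigma}\mid Z).
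\]
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:window}]
We use Han's inequality \cite{Han78} in the following form. If $Y=(Y_1,\dots,Y_d)$, then the average of $H(Y\mid Y_{[d]\setminus J},Z)$ over the $j$-element sets $J\subseteq[d]$ is at most $\frac jdH(Y\mid Z)$.

Choose $\tau=\tau_1\cdots\tau_N$ uniformly at random. The entropies below are computed for fixed $\tau$ and then averaged. For $k\in[N]$, put
\[
w_k=v_{\sigma\tau_1\cdots\tau_{k-1}},\qquad J_k=\{\tau_k,\dots,\tau_N\},
\]
and let $J_{N+1}=\varnothing$. Write $X_{w_k}=Y^k=(Y^k_1,\dots,Y^k_d)$, where $Y^k_i$ is the message from the $i$th entry of the window of parents of $w_k$.

Call $k$ \emph{final} if $\tau_k\notin J_{k+1}$. The relay $w_k$ enters the window in position $\tau_k$, so it belongs to $P_{\sigma\tau}$ exactly when $k$ is final. The parents of $w_k$ in positions outside $J_k$ are never replaced. They belong to $P_{\sigma\tau}$, and they precede $w_k$.

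If every letter occurs in $\tau$, then $P_{\sigma\tau}$ consists of the $w_k$ with $k$ final. The chain rule, applied in increasing order of $k$, then gives
\begin{equation}\label{eq:chain}
H(X_{P_{\sigma\tau}}\mid Z)\le\sum_{k\text{ final}}H\big(Y^k\mid Y^k_{[d]\setminus J_k},Z\big).
\end{equation}
Some letter is missing with probability at most $d(1-1/d)^N$. In that case we bound the left side of \eqref{eq:chain} by $H(X_{P_\sigma}\mid Z)$.

It remains to bound the mean of the right side of \eqref{eq:chain} over all $\tau$. Let $E_{k,j}$ be the event that $k$ is final and $|J_k|=j$. It depends only on $\tau_k,\dots,\tau_N$ and is invariant under permutations of the alphabet. The relay $w_k$ depends only on $\tau_1,\dots,\tau_{k-1}$. Hence, given $w_k$ and $E_{k,j}$, the set $J_k$ is a uniform $j$-element set. By Han's inequality, the $k$th term has conditional mean at most $j\alpha/d$. For fixed $j$ the events $E_{k,j}$ are disjoint, because $|J_{k+1}|<|J_k|$ when $k$ is final. The mean of the sum is therefore at most $\sum_{j=1}^dj\alpha/d=(d+1)\alpha/2$.
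\end{proof}

Since $\frac{d+1}2(1-\theta)<1$, we can choose $N$ such that
\[
\kappa=\frac{d+1}2(1-\theta)+d\Big(1-\frac1d\Big)^N<1 .
\]
Put $L'=L-m+1$, choose $r\ge1$ with $\kappa^r\le\theta^{L'}$, and let $h=(L'+r)(N+1)$. These choices do not depend on the code.

We build a set $O$ of observed relays in rounds, starting with $O=\varnothing$ and the empty word $\sigma$. Let $\phi=H(X_{P_\sigma}\mid X_O)$ at the start of a round.

\emph{Case 1:} Some $v=v_{\sigma\tau}$ with $|\tau|<N$ has $H(X_v\mid X_O)\ge(1-\theta)\phi$. Add $v$ to $O$, and replace $\sigma$ by $\sigma\tau11$, that is, by $\sigma\tau$ followed twice by the letter $1$. Both $X_v$ and the content of the new window are functions of the content of the old window. The new value of $\phi$ is thus at most $\phi-(1-\theta)\phi=\theta\phi$.

\emph{Case 2:} There is no such relay. Apply Claim~\ref{cl:window} with $Z=X_O$ and $\alpha=(1-\theta)\phi$, and replace $\sigma$ by the resulting $\sigma\tau$. The new value of $\phi$ is at most $\kappa\phi$.

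Stop when Case 1 has occurred $L'$ times or Case 2 has occurred $r$ times. Each round adds at most $N+1$ letters, so the process stays within depth $h$. By \eqref{eq:start}, at the end
\begin{equation}\label{eq:end}
H(X_{P_\sigma}\mid X_O)\le\binom{d+1}2\theta^{L'}n,\qquad|O|\le L' .
\end{equation}

No window contains two members of $O$. To see this, let $v_\pi$ be added before $v_{\pi'}$. Then $\pi'$ has prefix $\pi11$, and so does the word of every window that contains $v_{\pi'}$. No such window contains $v_\pi$, which entered position $1$ and was replaced at the next step. Terminals are not parents of any node, so for every $i\in[m]$,
\[
\beta_i=O\cup\{t_{\sigma,1},\dots,t_{\sigma,i-1}\}\in\cB(1,L).
\]
Secrecy and decodability give
\[
H(K_i)=H(K_i\mid X_{\beta_i})\le H(K_i\mid X_O,K_1,\dots,K_{i-1}).
\]
All keys are functions of $X_{P_\sigma}$, so summing over $i$ yields $\sum_iH(K_i)\le H(X_{P_\sigma}\mid X_O)$. With \eqref{eq:end}, this proves \eqref{eq:conv}.

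For the last assertion, note that $\cB(1,L)\subseteq\cB(\ell,L)$. Take $m=\lceil d/2\rceil$ and let $\theta$ decrease to $\frac{d-1}{d+1}$. Then use
\[
\frac1m\binom{d+1}2\le d+1,\qquad\Big(\frac{d+1}{d-1}\Big)^{m-1}\le e,
\]
and $\frac{d-1}{d+1}\le e^{-2/d}$.
\end{proof}

\begin{theorem}[Achievability: locally bounded eavesdropper]\label{thm:ach}
Let $1\le\ell<d\le L$ and $\Lambda=L/(d-\ell)$. Every single-source $d$-vertex connected acyclic network, with any number of terminal sets, has a linear key-code that is secure against $\cB(\ell,L)$ and has rate at least
\[
(d-\ell)(6\Lambda)^{-6\ell\Lambda}.
\]
If $\ell=1$, it also has one of rate at least $(d-\frac12)(1-\frac1d)^{2L}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, choose an input set $Q_v$ of size $d$ for each $v\ne s$. Every $\beta\in\cB(\ell,L)$ satisfies $|\beta\cap Q_v|\le\ell$. For $\ell=1$, the second assertion follows from Lemmas~\ref{lem:tensor} and~\ref{lem:lift}.

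For the first assertion we apply Lemma~\ref{lem:checks} with $\Delta=\{d\}$ and $\ell_d=\ell$. Note that $\Lambda\ge1$. Choose
\[
x\in\big[\,2\ln(2e\Lambda),\ 2\ln(6\Lambda)\,\big],\qquad y=\frac{\ell x}{d-\ell},
\]
so that $p=1-e^{-y}$ is rational. This is possible because $2e<6$. Then $\rho=e^y-1$ satisfies $y\le\rho\le ye^y$, and $yL=\ell\Lambda x$. In particular, $z=\ell/(\rho L)\le1$, and so
\begin{align*}
\sum_{j=0}^\ell\binom Lj\rho^j&\le z^{-\ell}(1+z\rho)^L\\
&\le\Big(\frac{e\rho L}{\ell}\Big)^\ell\le(e\Lambda x)^\ell e^{\ell y}.
\end{align*}
We substitute this into \eqref{eq:gamma}, and use $x\le e^{x/2}$ and $2e\Lambda\le e^{x/2}$:
\[
1-\gamma\le(e\Lambda x)^\ell e^{-(d-\ell)y}=(e\Lambda xe^{-x})^\ell\le\tfrac12 .
\]
Also, $\frac1p-\frac12=\frac12\coth\frac y2\ge\frac1y$. Lemma~\ref{lem:lift} now gives a code of rate
\[
R\ge\frac{e^{-2yL}}{4y}=\frac{d-\ell}{4\ell x}\,e^{-2\ell\Lambda x}.
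\]
Since $\ell x\ge3$, we have $4\ell x\le e^{\ell x}\le e^{\ell\Lambda x}$. Hence
\[
R\ge(d-\ell)e^{-3\ell\Lambda x}\ge(d-\ell)(6\Lambda)^{-6\ell\Lambda}.
\]
\end{proof}

\begin{corollary}[Worst-case capacity]\label{cor:cap}
\emph{(i)} Fix $\ell\ge1$ and let $L=L(d)\ge d$. As $d\to\infty$, $C(d,\ell,L)=\Theta(d)$ if and only if $L=O(d)$.

\emph{(ii)} If $2\le d\le L\le d^2$, then \eqref{eq:sharp} holds.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:converse} and~\ref{thm:ach} give \eqref{eq:main}, which implies (i). For (ii), the upper bound follows from $e(d+1)\le5d$. For the lower bound, $-\ln(1-\frac1d)\le\frac1d+\frac1{2d(d-1)}$, and $\frac L{d(d-1)}\le2$. Therefore
\[
\Big(d-\frac12\Big)\Big(1-\frac1d\Big)^{2L}\ge\frac{3d}{4e^2}\,e^{-2L/d}\ge\frac d{10}\,e^{-2L/d}.
\]
\end{proof}

In particular, for $\ell=1$, the largest $L$ at which the worst-case capacity is at least $1$ equals $\frac12d\ln d+O(d)$.

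\begin{corollary}[Achievability: multiple sources]\label{cor:multi}
Suppose that every non-source node is $d$-vertex connected from each source in $\cS$. Let the eavesdropper observe a member of $\cB(\ell,L)$ together with any proper subset of $\cS$, where $1\le\ell<d$. If $L\ge d$, the rates of Theorem~\ref{thm:ach} are achievable. If $L=\ell$, rate $d-\ell$ is achievable.
\end{corollary}

\begin{proof}
No path passes through a source. Each non-source node $v$ therefore has at least $c_v=\max\{0,d-|\cP(v)|\}$ edges from every source. Replace all the sources by a single source with $c_v$ edges to each $v$. The new network has the same sets $\cP(v)$, and it is $d$-vertex connected by Lemma~\ref{lem:local}. On it, take the code of Theorem~\ref{thm:ach} or, if $L=\ell$, the code of \cite[Theorem~1]{SL26}, which has rate $d-\ell$ against any $\ell$ non-source nodes. In either code, all messages are linear functions of a uniform element $M$ of a vector space.

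In the original network, each source $s$ draws an independent copy $M_s$ of $M$ and sends the corresponding source messages. Each receiving node adds the corresponding messages of the different sources, and then follows the single-source code. The network thus runs that code with $M=\sum_sM_s$.

Let $s^*$ be an unobserved source, and let $M'=(M_s:s\ne s^*)$. Then $M'$ is independent of $M$. The eavesdropper's view is a function of $M'$ and of its view in the single-source code, so secrecy is preserved.
\end{proof}

For $L=\ell$, this removes the factor $(|\cS|-x)/|\cS|$ that \cite[Corollary~1]{SL26} incurs against $x$ observed sources.

\section{Arbitrary Eavesdropping Sets and Partially-Connected Nodes}\label{sec:general}
We now allow any family $\cB$ and any edge multiplicities. For $v\ne s$ and $\beta\in\cB$, let $\lambda_\beta(v)$ be the maximum number of edge-disjoint paths from $s$ to $v$ after the nodes of $\beta\setminus\{v\}$ are deleted. Put
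\[
\eta=\min_{v\ne s}\ \min_{\beta\in\cB}\ \lambda_\beta(v).
\]
If $t\in\cT_i$ and $\beta\cap\cT_i=\varnothing$, then the capacity is at most $\lambda_\beta(t)$. Indeed, $K_i$ is independent of $X_\beta$ and is determined by $X_\beta$ together with the messages on a cut of $\lambda_\beta(t)$ edges. Thus $\eta$ is the usual cut-set expression, minimized over all non-source nodes and all members of $\cB$. We show that it can be achieved up to a factor that depends only on the size of the coalitions. We then show that the relays cannot be left out of the minimum.

\begin{theorem}[Achievability: arbitrary eavesdropping sets]\label{thm:general}
Consider a single-source acyclic instance, with any number of terminal sets, in which every $\beta\in\cB$ consists of at most $L$ non-source nodes, $L\ge1$. There is a secure linear key-code of rate at least
\[
2^{-2(L+2)^2}\,\eta .
\]
The statement becomes false if $2^{-2(L+2)^2}$ is replaced by any number larger than $3^{1-L}$, even for one terminal set and nonlinear codes.
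\end{theorem}

\begin{proof}
Assume that $\eta\ge1$, and put
\[
k=\max\Big\{1,\Big\lfloor\frac\eta{L+1}\Big\rfloor\Big\}\ge\frac\eta{2L+2}.
\]
Call an input set \emph{safe} if it has at most $L+1$ elements and is contained in no member of $\cB$. Every input set with exactly $L+1$ elements is safe.

\emph{Step 1:} We find $k$ safe input sets for each $v\ne s$, realized on disjoint sets of edges. For every $\beta\in\cB$, at least $\eta$ edges into $v$ have their origin outside $\beta$. Call $u\in\cU$ \emph{heavy} if it is the origin of at least $k$ edges into $v$.

Suppose first that no member of $\cB$ contains all the heavy elements. Take all of them, or any $L+1$ of them if there are more. This set is safe, and it can be realized $k$ times on disjoint edges. This case always applies when $k=1$.

Otherwise $k\ge2$, and at least $\eta\ge k(L+1)$ edges into $v$ have an origin that is not heavy. List these edges so that edges with the same origin are consecutive. Deal the first $k(L+1)$ of them cyclically into $k$ groups. Each origin occurs fewer than $k$ times, so each group has $L+1$ distinct origins and gives a safe input set.

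\emph{Step 2:} Fix $g\in[k]$ and use the $g$th input set of every node. Safe sets satisfy the hypotheses of Lemma~\ref{lem:checks} with $\Delta=[L+1]$ and $\ell_d=d-1$. Take $\rho=2^{L+1}$. Exchanging the sums in \eqref{eq:gamma} gives
\begin{align*}
1-\gamma&\le\sum_{j=0}^L\binom Lj\rho^j\sum_{d>j}(1+\rho)^{-d}\\
&=\frac1\rho\sum_{j=0}^L\binom Lj\Big(\frac\rho{1+\rho}\Big)^j\le\frac{2^L}\rho=\frac12 .
\end{align*}
Since $1-p\ge2^{-(L+2)}$ and $\frac1p-\frac12\ge\frac12$, Lemma~\ref{lem:lift} gives a secure code of rate at least $2^{-2L(L+2)-3}$.

\emph{Step 3:} The $k$ codes use disjoint edges. Repeat them to reach a common blocklength, run all copies with independent randomness, and concatenate the keys of each terminal set. Independence of the copies preserves secrecy. The rate is at least
\[
\frac\eta{2L+2}\,2^{-2L(L+2)-3}\ge2^{-2(L+2)^2}\eta .
\]

For the last assertion, use Theorem~\ref{thm:converse} with $d=2$, $m=1$ and $\cB=\cB(1,L)$. For every $\beta\in\cB$, each non-source node has an incoming edge whose tail is outside $\beta$, so $\eta\ge1$. The capacity is at most $3\theta^L$, and $\theta$ can be taken arbitrarily close to $1/3$.
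\end{proof}

Sayyari and Langberg \cite{SL26} also consider networks in which only the terminals are $d$-vertex connected, again against fewer than $d$ observed nodes. Once the coalition has $d$ nodes, such networks admit no size-independent guarantee.

\begin{theorem}[Converse: partially-connected relays]\label{thm:ladder}
For all $d\ge2$ and $N\ge1$, there is a single-source instance with one terminal set such that every terminal is $d$-vertex connected from $s$, $\cB\subseteq\cB(1,d)$, and no member of $\cB$ disconnects a terminal from $s$, yet the capacity is at most $d/N$.
\end{theorem}

\begin{proof}
Take $d$ paths $s\to a_{j,1}\to\cdots\to a_{j,2N}$, $j\in[d]$, that share only $s$. For $i\in[N]$, add a terminal $t_i$ with one edge from each of
\[
a_{1,2i-1},\ \dots,\ a_{d-1,2i-1},\ a_{d,2(N-i)+1}.
\]
Each terminal is $d$-vertex connected. Write $u^+$ for the successor of $u$ on its path. Let $\cB$ consist of $\varnothing$ and the sets
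\[
\beta_i=\{u^+:u\in\cP(t_i)\},\qquad i\in[N].
\]
The nodes of $\beta_i$ occupy even positions, so none of them is a parent of a terminal. Each relay has a single parent, and thus $\beta_i\in\cB(1,d)$. After $\beta_i$ is deleted, $t_{i'}$ is still reached along path $1$ if $i'\le i$, and along path $d$ if $i'\ge i$.

Consider a secure code of blocklength $n$ with key $K$. Since $X_{u^+}$ is a function of $X_u$, for each $i$ we have
\begin{align*}
H(K)&=H(K\mid X_{\beta_i})\le H(X_{\cP(t_i)}\mid X_{\beta_i})\\
&\le\sum_{u\in\cP(t_i)}\big(H(X_u)-H(X_{u^+})\big).
\end{align*}
Along each path, the entropies $H(X_u)$ are nonincreasing and at most $n$. Each relay is a parent of at most one terminal. Summing over $i$ therefore gives $N\,H(K)\le dn$.
\end{proof}

\end{document}
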